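\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Subexponential Approximation of the Pfaffian Series\\ on Planar Graphs: Non-negative Loop Weights\\ and Typical Bayesian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chertkov, Chernyak and Teodorescu expressed the partition function of a binary model on a planar graph of degree three as a sum of $2^{k-1}$ Pfaffians, where $k$ of the $N$ vertices carry a non-zero triplet weight. We give randomized algorithms which approximate the whole sum, to any relative accuracy, at a cost governed by $\sqrt k$, in two settings. If the factor functions and all loop weights are non-negative, and the edge beliefs at the $k$ vertices are at least $k^{-O(1)}$, the time is $2^{O(\sqrt k\log k)}$ times a polynomial. For loop weights of arbitrary sign, the time is $N^{O(\sqrt k)}$ times a polynomial on typical data of a Bayesian inference problem. Here the prior must be a Bayesian network or have factors with non-negative Fourier coefficients, and all but $k$ vertices must be invariant under spin reversal. Neither result needs weak coupling or decay of correlations. In the first setting the power $1/2$ is optimal under the randomized Exponential Time Hypothesis, and exact evaluation needs time $2^{(1-o(1))k}$ under the Strong Exponential Time Hypothesis.
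\end{abstract}

\section{Introduction}

Much of \emph{Statistical Inference} comes down to computing a partition function, which normalizes the posterior distribution and gives the probability of the observed data. \emph{Parameterized Complexity} asks how the cost of such a computation grows as a model moves away from a solvable case. This paper studies that question for binary models on planar graphs.

The solvable case goes back to Kasteleyn \cite{Kas} and Fisher \cite{Fis}: planar dimer models and zero-field Ising models reduce to a Pfaffian. Barahona \cite{Bar} showed that a magnetic field makes the planar spin glass NP-hard. Chertkov, Chernyak and Teodorescu \cite{CCT} connected the two situations by means of Loop Calculus \cite{CC}, an expansion around a solution of the Belief Propagation (BP) equations. On a planar graph of degree three, the loops without branch points sum to one Pfaffian. Each even set of branch points, or triplets, contributes one more. A model in which $k\ge1$ vertices have a non-zero triplet weight is thus solved by $2^{k-1}$ Pfaffians. They proposed the vicinity of the solvable case as a target for approximate schemes.

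G\'omez, Kappen and Chertkov \cite{GKC} found experimentally that the first term of this series is often accurate. For guaranteed relative accuracy, the general methods known to us are full summation and dynamic programming over planar separators \cite{LT}. Together they cost $\min\{2^k,2^{O(\sqrt N)}\}$ times a polynomial on $N$ vertices.

Faster methods need further structure. The algorithms of Jerrum and Sinclair \cite{JS} and McQuillan \cite{McQ} require the difference of two configurations to split into paths and cycles, which fails at a triplet. Ahn, Chertkov and Shin \cite{ACS} use a worm algorithm for the loops without triplets. Cluster expansions around BP require decaying loop weights \cite{MSTA}. The planar hard-core model can be approximated at small activity \cite{GZ}. At large activity this is NP-hard, although its free energy remains approximable \cite{GJM}. Liu and Yin \cite{LY} recently gave an $\exp(\widetilde O(N^{1/3}))$ approximation for independent sets in bipartite graphs. To our knowledge, no bound subexponential in $k$ was known for either class of models treated below.

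\subsection{Brief Description of the Results}

We replace $k$ by $\sqrt k$ in the exponent, up to a logarithm, at the price of a randomized approximation.

Theorem~\ref{t1} treats, in the worst case, models whose loop weights are non-negative. Its bound is $(2k/\delta)^{O(\sqrt k)}$ times a polynomial, where $\delta$ measures how far the edge beliefs at the $k$ vertices are from being deterministic. For weak triplets, their number in the exponent can essentially be replaced by their total relative strength.

Theorem~\ref{t2} allows loop weights of both signs. It treats posterior distributions, for two classes of priors, when at most $k$ vertices break the spin-reversal symmetry. Its bound is $N^{O(\sqrt k)}$ times a polynomial, and it holds outside a set of data of prescribed small probability. This improves on both general methods when $\log^2N\ll k\ll N/\log^2N$.

Theorem~\ref{t3} shows, under standard hypotheses, that Theorem~\ref{t1} cannot be made exact and that its power $1/2$ cannot be lowered. The worst case with arbitrary signs remains open.

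Several ingredients are borrowed. Paths between two configurations, encoded by a complementary configuration, are due to Jerrum and Sinclair \cite{JS}. Broken loops appear there and in the worm algorithm \cite{PS}. Our seams are the disorder lines of Kadanoff and Ceva \cite{KC}, and their average is controlled by an identity of Nishimori type \cite{Nis,DKLP}. In planar optimization, square-root bounds have been obtained by superposing two solutions \cite{KM} and by describing separators through a few fixed paths \cite{MPP}. The new step is to show that two random configurations can be exchanged through states with about $\sqrt k$ defects, and that these states have small total weight.

The rest of this Section fixes notation and states two tools, which are proved in the Appendix. Sections~\ref{s2}, \ref{s3} and \ref{s4} contain the three theorems. Section~\ref{s5} lists open problems.

\subsection{Vertex-function Model}

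Let $\G=(\mathcal V,\E)$ be a plane graph with $N$ vertices, of degree at most three and without self-loops. Write $\E_a$ for the set of edges at $a$, and $C_a=C\cap\E_a$ for $C\subseteq\E$. Each edge carries a spin $\sigma_e=\pm1$. Each vertex carries a function $f_a\ge0$, not identically zero, of the spins $\sigma_a=(\sigma_e)_{e\in\E_a}$. The partition function is
\[
Z=\sum_\sigma\prod_a f_a(\sigma_a).
\]
A \emph{half-edge} is a pair $(a,e)$ with $e\in\E_a$. Edge sets are identified with the subgraphs they span, and $\oplus$ denotes symmetric difference. Everything below factorizes over components, so we assume that $\G$ is connected when convenient.

All input numbers are rational, and $L\ge N$ is the length of the input. For $0<\eps<1$, an \emph{$\eps$-approximation} of $Z$ is a random number which lies in $[(1-\eps)Z,(1+\eps)Z]$ with probability at least $3/4$. Taking medians increases this probability as usual.

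\subsection{Loop Calculus}

A \emph{gauge} assigns a positive function $\eta_{a,e}(\sigma_e)$ to each half-edge. It defines probability distributions, called beliefs,
\[
b_a=\frac{1}{Z_a}f_a\prod_{e\in\E_a}\eta_{a,e},\qquad
b_e=\frac{1}{Z_e}\eta_{a,e}\,\eta_{a',e}\quad\text{for }e=(a,a').
\]
Let $\langle\cdot\rangle$ be the average over independent spins with laws $b_e$. Put
\[
m_e=\langle\sigma_e\rangle,\qquad u_e=\sigma_e-m_e,\qquad v_e=1-m_e^2,\qquad
F_a=b_a\Big/\prod_{e\in\E_a}b_e\ \ge0 .
\]
The \emph{loop weights} are $\mu_a(X)=\langle F_a\prod_{e\in X}u_e\rangle$ for $X\subseteq\E_a$. They differ from those of \cite{CCT} by positive factors, and $\mu_a(\emptyset)=1$. By orthogonality,
\begin{equation}\label{expand}
F_a=\sum_{X\subseteq\E_a}\mu_a(X)\prod_{e\in X}\frac{u_e}{v_e}.
\end{equation}
With $Z_0=\prod_aZ_a/\prod_eZ_e$ this gives the Loop Series
\begin{equation}\label{series}
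Z=Z_0\,z,\qquad
z=\Big\langle\prod_aF_a\Big\rangle=\sum_{C\subseteq\E}\ \prod_a\mu_a(C_a)\prod_{e\in C}v_e^{-1}.
\end{equation}

Call $a$ \emph{odd} if $\mu_a(X)\ne0$ for some $X$ of odd size, and \emph{even} otherwise. Let $K$ be the set of odd vertices and $k=|K|$. We assume $k\ge1$. The BP equations say that $\mu_a(X)=0$ whenever $|X|=1$. In a BP gauge, $K$ is therefore exactly the set of vertices with a non-zero triplet weight. Grouping (\ref{series}) by the set $\Psi(C)\subseteq K$ of vertices of odd degree in $C$ then gives the Pfaffian series of \cite{CCT}. Our algorithms do not require the BP equations to hold.

In the \emph{unbiased gauge} $\eta\equiv1$ we have $v_e=1$, and the $\mu_a(X)$ are the Fourier coefficients of $f_a$ divided by its mean. There a vertex is even exactly when $f_a(-\sigma_a)=f_a(\sigma_a)$.

\subsection{Two Tools}

The \emph{width} of an ordering of the vertices of a graph is the largest number of edges joining an initial segment to the remaining vertices.

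\begin{lemma}\label{width}
Let $H$ be a planar multigraph with $n$ vertices, of degree at most three.
\begin{itemize}
\item[(a)] If at most $r$ vertices have degree three, $H$ has an ordering of width $O(1+\sqrt r)$.
\item[(b)] If $H$ is connected and has at most $n-1+r$ edges, it has an ordering of width $O(1+\sqrt r+\log n)$.
\end{itemize}
\end{lemma}

The second tool is a form of the canonical path method.

\begin{lemma}\label{mc}
Let $\X$ be a finite graph of degree at most $\Lambda$, and let $\Omega$ be a set of its vertices. Let $W_0,\dots,W_T$, with $1\le T\le\Lambda$, be non-negative rational weights on $\X$ with $Y_t=W_t(\Omega)>0$. Put $\pi_t=W_t/Y_t$ on $\Omega$, and assume that its non-zero values are at least $e^{-\Lambda}$. Suppose that the following hold for all $t$.
\begin{itemize}
\item[(M1)] $W_t(\X)\le\Lambda Y_t$.
\item[(M2)] $\Lambda^{-1}\le Y_t/Y_{t-1}\le\Lambda$, and either $W_0\le\dots\le W_T$ or $W_0\ge\dots\ge W_T$.
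\item[(M3)] There is a random walk in $\X$, not necessarily Markovian and with at most $\Lambda$ steps, whose two ends are independent with law $\pi_t$. It visits each state $\xi$ at most $\Lambda W_t(\xi)/Y_t$ times in expectation.
\end{itemize}
Given $\Lambda$ and one sample from $\pi_0$, one can compute an $\eps$-approximation of $Y_T/Y_0$ with $\poly(\Lambda,1/\eps)$ evaluations of weights and of neighbor lists.
\end{lemma}

The walk in (M3) enters only the analysis. The algorithm need not construct it.

\section{Re-summation of a Non-negative Pfaffian Series}\label{s2}

Let $\E_K$ be the set of edges incident with $K$, and put $\delta=\min_{e\in\E_K}v_e$. Let $F_a^{\rm odd}$ be the part of (\ref{expand}) with $|X|$ odd. The \emph{strength} $\rho_a$ is the least $\rho\in[0,1]$ such that $|F_a^{\rm odd}|\le\rho F_a$ everywhere, and is $1$ if there is no such $\rho$. Put $M=\sum_a\rho_a\le k$.

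\begin{theorem}\label{t1}
Suppose that we are given a planar model with $f_a\ge0$ and a gauge in which all loop weights are non-negative. Then an $\eps$-approximation of $Z$ can be computed in time
\[
(2k/\delta)^{O(\sqrt\kappa)}\,\poly(L,1/\eps),\qquad
\kappa=\min\big\{k,\ \lceil6M+\log_2(4/\eps)\rceil\big\}.
\]
\end{theorem}

For example, take $f_a=\exp(\sum_XJ_{a,X}\prod_{e\in X}\sigma_e)$ with all $J_{a,X}\ge0$, or a limit of such functions, such as an equality constraint or a parity check. The unbiased gauge qualifies, with $\delta=1$. A planar ferromagnet with $k$ ferromagnetic three-spin couplings thus costs $2^{O(\sqrt k\log k)}$ times a polynomial at every temperature. If every vertex has such a coupling, of strength at most $\rho\ge1/N$, the bound at fixed $\eps$ is $N^{O(\sqrt{\rho N})}\poly(L)$.

The proof has three steps:
\begin{itemize}
\item[A)] Enlarge the series by loops broken at a few edges, keeping each term a Pfaffian.
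\item[B)] Bound the added weight, using positivity in both the spin and the loop variables.
\item[C)] Exchange two loops with only $O(\sqrt\kappa)$ broken edges at any time.
\end{itemize}

\subsection{Broken Loops and Their Pfaffians}\label{broken}

A \emph{broken loop} $n$ is a set of half-edges, called occupied. An edge is \emph{broken} if exactly one of its halves is occupied. We allow only edges of $\E_K$ to be broken. The weight of $n$ is
\[
\omega(n)=\prod_a\mu_a(n_a)\prod_{e\text{ fully occupied}}v_e^{-1},
\]
where $n_a\subseteq\E_a$ records the occupied half-edges at $a$. The \emph{state} of $n$ is its restriction to the at most $6k$ halves of edges in $\E_K$. Let $W(\xi)$ be the total weight of the broken loops with state $\xi$.

Each $W(\xi)$ is computed by the Fisher construction used in \cite{CCT}. Take one node for each half-edge at an even vertex. Join the nodes $(a,e)$ and $(a,e')$ with weight $\mu_a(\{e,e'\})$. Join the two halves of each $e\notin\E_K$ with weight $v_e$. Delete the nodes which $\xi$ declares unoccupied. The resulting graph is planar.

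In a perfect matching of this graph, regard a node as occupied if its partner belongs to the same vertex of $\G$. This is a bijection onto the extensions of $\xi$ that have an even number of occupied half-edges at every even vertex. All other extensions have weight zero. Hence $W(\xi)$ is the dimer partition function, multiplied by $\prod_{e\notin\E_K}v_e^{-1}$ and by the known weights of $K$ and $\E_K$. Kasteleyn's Pfaffian formula \cite{Kas} evaluates a planar dimer partition function in polynomial time. This computation is valid for loop weights of any sign.

List $K$ as $a_1,\dots,a_k$. In the \emph{model of level $t$}, where $0\le t\le k$, replace $F_{a_j}$ by $1$ for all $j>t$. This sets $\mu_{a_j}(X)=0$ for $X\ne\emptyset$. Let $z_t$ be its Loop Series and $W_t$ its weight on states. At every level both the $F_a$ and the $\mu_a$ are non-negative. Moreover, $W_0\le\dots\le W_k=W$.

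Let $w=O(\sqrt\kappa)$ be a positive integer bounding the width in Lemma~\ref{width}(a) for $r=2\kappa$. Let $\X$ consist of the states with at most $w$ broken edges. Two states are adjacent if they differ in at most three half-edges. Let $\Omega$ consist of the states with no broken edge and with odd degree at no more than $\kappa$ vertices of $K$. Put $Y_t=W_t(\Omega)$.

\subsection{Bounds from Positivity}

\begin{lemma}\label{pos}
At every level $t$:
\begin{itemize}
\item[(a)] $1\le z_{t-1}\le z_t\le(4/\delta)^3z_{t-1}$, if $t\ge1$;
\item[(b)] $(1-\eps/4)z_t\le Y_t\le z_t$;
\item[(c)] $W_t(\X)\le(12k+1)^wz_t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first two inequalities hold term by term in (\ref{series}). For the third, $b_e\ge v_e/4$ gives $F_{a_t}\le(4/\delta)^3$. Now use $z_t=\langle\prod_aF_a\rangle$ and $F_a\ge0$.

(b) There is nothing to prove if $\kappa=k$. Otherwise, let $A\subseteq K$ and $A'=\{a\in A:\rho_a<1\}$. The subgraphs $C$ with $\Psi(C)\supseteq A$ are among those with $\Psi(C)\supseteq A'$. The latter have total weight
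\[
\Big\langle\prod_{a\in A'}F_a^{\rm odd}\prod_{a\notin A'}F_a\Big\rangle\le z_t\prod_{a\in A}\rho_a ,
\]
where the functions are those of level $t$. Sum over $|A|=\kappa$. The subgraphs with $|\Psi(C)|\ge\kappa$ carry a fraction of $z_t$ which is at most
\[
M^\kappa/\kappa!\le(eM/\kappa)^\kappa\le2^{-\kappa}\le\eps/4 .
\]

(c) Fix $S\subseteq\E_K$. Since $0\le2+u_e\le4$ and $F_a\ge0$,
\begin{equation}\label{insert}
\Big\langle\prod_aF_a\prod_{e\in S}(2+u_e)\Big\rangle\le4^{|S|}z_t .
\end{equation}
Expand the left side by (\ref{expand}) as a sum over sets of half-edges. An edge outside $S$ with zero, one or two occupied halves contributes $1$, $0$ or $v_e^{-1}$. Since $\langle u_e^3\rangle=-2m_ev_e$, an edge of $S$ contributes
\[
2,\qquad 1,\qquad (2-2m_e)/v_e
\]
in these three cases. Every term is therefore non-negative. The terms in which all of $S$ is broken are exactly the weights $\omega(n)$ of the loops with broken set $S$. So their sum is at most $4^{|S|}z_t$. Summing over $|S|\le w$, with $|\E_K|\le3k$, proves (c).
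\end{proof}

\subsection{Exchange of Two Loops}

\begin{proof}[Proof of Theorem~\ref{t1}]
Fix a level $t$. Draw $C$ and $C'$ independently, with probabilities $\omega/Y_t$, among the subgraphs with at most $\kappa$ vertices of odd degree. Put $H=C\oplus C'$. Its vertices of odd degree form the set $\Psi(C)\oplus\Psi(C')\subseteq K$, of size at most $2\kappa$.

Every vertex of $H$ outside $K$ has degree two. Thus each component of $H-K$ is either an isolated cycle or a path joined to $K$ by two edges. Discard the cycles and contract each path to one node. We obtain a planar multigraph with at most $3k$ nodes, of which at most $2\kappa$ have degree three. All its edges lie in $\E_K$. By Lemma~\ref{width}(a) it has an ordering of width at most $w$. Fix one such ordering for each $H$.

Start from $(n,\bar n)=(C,C')$ and go through the nodes in this order. At each node, exchange $n_a$ and $\bar n_a$ for all vertices $a$ belonging to it. At any moment, the broken edges of both $n$ and $\bar n$ are the edges of $H$ joining processed to unprocessed nodes. Both states therefore lie in $\X$. A step changes at most three half-edges of the state of $n$, and the final state is that of $C'$. This defines a walk whose ends are independent with law $\pi_t$.

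An exchange preserves the product of the vertex weights of the two loops. A broken edge contributed $v_e^{-1}\le\delta^{-1}$ to the original pair and now contributes $1$. Hence
\[
\omega(C)\,\omega(C')\le\delta^{-w}\,\omega(n)\,\omega(\bar n).
\]
The pair $(n,\bar n)$ determines $H$. Together with the number of steps made, it determines $(C,C')$. The expected number of visits to a state $\xi$ is therefore at most
\[
(3k+1)\,\delta^{-w}\,W_t(\xi)\,W_t(\X)/Y_t^2 .
\]

With Lemma~\ref{pos}, this verifies (M1)--(M3) for $\Lambda=(2k/\delta)^{O(w)}\poly(L)$. The bound on the non-zero values of $\pi_t$ holds because all weights have $\poly(L)$ bits. At level $0$ the only state of positive weight in $\Omega$ is the empty one. So $\pi_0$ is trivial and $Y_0$ is a single Pfaffian. Lemma~\ref{mc} gives an $\eps/2$-approximation of $Y_k$. By Lemma~\ref{pos}(b), multiplying it by $Z_0$ gives an $\eps$-approximation of $Z$.
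\end{proof}

\section{Signed Series Arising in Bayesian Inference}\label{s3}

Let the spins be drawn from a prior proportional to $\prod_ag_a(\sigma_a)$, with $g_a\ge0$. We allow two kinds of prior.
\begin{itemize}
\item[(P1)] \emph{Bayesian networks.} The edges are oriented without directed cycles, and $g_a$ is a conditional distribution of the outgoing spins at $a$ given the incoming ones.
\item[(P2)] \emph{Ferromagnetic priors.} Each $g_a$ has non-negative Fourier coefficients. We normalize it so that $\max g_a=1$.
\end{itemize}
Given the spins, each vertex independently emits an observation $y_a$ with law $p_a(y_a|\sigma_a)$. The channels $p_a$ are arbitrary finite tables, included in the input. The posterior is the vertex-function model with $f_a=g_a\,p_a(y_a|\cdot)$. Its partition function $Z(y)$ is the probability of $y$ times the normalization of the prior.

\begin{theorem}\label{t2}
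Let $\G$ be planar and let the prior be of type (P1) or (P2). Suppose that, outside a set $K$ of $k\ge1$ vertices, $g_a$ and all the functions $p_a(y_a|\cdot)$ are invariant under $\sigma_a\mapsto-\sigma_a$. For $0<\beta<1$ there is an algorithm with running time
\[
N^{O(\sqrt k)}\,\poly(L,1/\eps,1/\beta)
\]
which returns an $\eps$-approximation of $Z(y)$ for all $y$ outside a set of probability at most $\beta$ under the model.
\end{theorem}

In the unbiased gauge all odd vertices of the posterior lie in $K$, and both pair and triplet weights may have either sign. For an example, represent each site of a planar graph by a tree of equality constraints. Observe the product of the two spins across every bond through noise, and observe $k$ individual spins, with or without noise. The posterior is the planar spin glass on the Nishimori line, with magnetic fields at $k$ sites. The noise levels may be arbitrary and non-uniform.

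The proof follows the plan of Section~\ref{s2}, but in the spin variables, where there are no cancellations. The defects are now lines rather than points.

\subsection{Seams}

Identify the edges of $\G$ with those of its dual $\G^*$, and fix a spanning tree $T^*$ of $\G^*$. A \emph{seam} is either a single edge or the edge set of a path in $T^*$. There are $O(N^2)$ seams.

Let $B\subseteq\E$ be non-empty and connected. A face of $B$ is \emph{open} if it contains an edge of $\E\setminus B$. The other faces are \emph{closed}, and they are faces of $\G$. For a set $U$ of vertices, let $\partial_BU$ be the set of edges of $B$ with exactly one end in $U$.

\begin{lemma}\label{seam}
If $B$ has $r$ open faces, its vertices can be ordered so that, for every initial segment $U$, the cut $\partial_BU$ is a symmetric difference of $O(\sqrt r+\log N)$ seams.
\end{lemma}

\begin{proof}
If $r=0$, declare one face open and take $r=1$. Let $R$ be the set of vertices of $\G^*$ lying in open faces, and root $T^*$ at a vertex of $R$. Let $\Phi$ consist of the edges joining the vertices outside $R$ to their parents. Each such edge borders a closed face, so $\Phi\subseteq B$.

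In the dual of $B$, the set $\Phi$ is a forest with one edge per closed face. Deleting $\Phi$ from $B$ therefore leaves a connected graph on the same vertices with exactly $r$ faces. By Euler's formula and Lemma~\ref{width}(b), this graph has an ordering of width $O(\sqrt r+\log N)$.

For $e\in B\setminus\Phi$, follow parents from each of the two dual ends of $e$ until $R$ is reached. Let $P_e$ be the symmetric difference of these two paths and $\{e\}$. It is made of three seams. We claim that
\[
\partial_BU=\bigoplus_{e\in\partial_BU\setminus\Phi}P_e .
\]
Both sides have even degree at every dual vertex outside $R$, and they agree outside $\Phi$. Their difference is thus a subset of $\Phi$ with even degree outside $R$. If it were non-empty, the lower end of its deepest edge would be a vertex outside $R$ of degree one. This proves the claim. For an initial segment $U$, the number of terms is at most the width of the ordering.
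\end{proof}

\subsection{Exchange of Two Spin Configurations}

Give each half-edge its own spin. In such a configuration $\xi$, an edge is \emph{twisted} if its two spins differ. Let $w=O(\sqrt k+\log N)$ bound the number of seams in Lemma~\ref{seam} for all $r\le k$. Let $\mathcal S$ be the family of symmetric differences of at most $w$ seams. It has $N^{O(w)}$ members and can be listed in time $N^{O(w)}$.

In this Section, $\X$ is the set of configurations whose twisted edges form a member of $\mathcal S$, and $\Omega$ is the set of untwisted configurations. Two configurations are adjacent if they differ at one vertex only.

\begin{lemma}\label{exchange}
Let $W(\xi)=\prod_ah_a(\xi_a)$, where $h_a\ge0$ and $h_a$ is invariant under spin reversal for $a\notin K$. Assume $Y=W(\Omega)>0$. There is a walk in $\X$ with at most $N^2$ steps whose ends are independent with law $W/Y$ on $\Omega$, and whose expected number of visits to any $\xi$ is at most
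\[
(N^2+1)\,W(\xi)\,W(\X)/Y^2 .
\]
\end{lemma}

\begin{proof}
Draw the ends $x,x'$, and let $D$ be the set of edges on which they differ. To \emph{sweep} a connected edge set $B$ is to visit its vertices in the order of Lemma~\ref{seam}, reversing at each vertex $a$ the spins of the half-edges in $B_a$. A sweep that starts in $\Omega$ has twisted set $\partial_BU$ after the segment $U$, and ends in $\Omega$. It stays in $\X$ if $B$ has at most $k$ open faces.

Treat the components $D'$ of $D$ one after another. Call a component of the edge set $\E\setminus D'$ \emph{clean} if it touches no vertex of $K$. Let $B$ be the union of $D'$ and all clean components. First sweep $B$, and then sweep each clean component. The net effect is to reverse $D'$, in at most $2N$ steps. There are at most $N/2$ components $D'$, so we reach $x'$ in at most $N^2$ steps. Fix all choices as functions of $D$.

We check the numbers of open faces. Two edges meeting at a vertex of degree at most three are consecutive around it. Hence a connected edge set lies in a single face of any subgraph with which it shares no edge. The components of $\E\setminus D'$ are vertex-disjoint, so at most $k$ of them are not clean. Thus $B$ has at most $k$ open faces. Since $\G$ is connected, every component of $\E\setminus D'$ touches $D'$. The complement of a clean component is therefore connected, and a clean component has one open face. So the walk stays in $\X$.

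All edges at $a$ outside $D'$ belong to one component of $\E\setminus D'$. Consequently a step at $a$ reverses one of the sets $D_a$, $\E_a$ and $\E_a\setminus D_a$. If $a\in K$, it reverses $D_a$.

For a configuration $\xi$ on the walk, put $\bar\xi=\xi xx'$, with multiplication on each half-edge. By the preceding paragraph, $(\xi_a,\bar\xi_a)$ is $(x_a,x'_a)$ or $(x'_a,x_a)$, up to a common sign which can be negative only when $a\notin K$. Therefore
\[
W(\xi)W(\bar\xi)=W(x)W(x').
\]
Also $\bar\xi$ has the same twisted edges as $\xi$, so $\bar\xi\in\X$. Finally, $(\xi,\bar\xi)$ determines $D$, and with the number of steps made it determines $(x,x')$. Summing over $\bar\xi$ and the number of steps gives the bound.
\end{proof}

\subsection{Weight of the Seams for Typical Data}

In a frustrated model, twisting can increase the partition function by an arbitrarily large factor. We show that this is unlikely when the data come from the model itself.

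\begin{proof}[Proof of Theorem~\ref{t2}]
Suppose first that $k\le\log_2^2N$. In the unbiased gauge, $z$ is a sum over at most $8^k\le N^{3\sqrt k}$ unbroken states. Section~\ref{broken} evaluates each term exactly. We may therefore assume $k>\log_2^2N$, so that $w=O(\sqrt k)$.

Number the vertices $1,\dots,N$, in topological order in case (P1). Consider the $2N$ factors
\[
g_1,\dots,g_N,\quad p_1(y_1|\cdot),\dots,p_N(y_N|\cdot).
\]
Let $W_t$ be the product of the first $t$ of them. All factors are at most one, so $W_t$ decreases with $t$. Let $Y_t(S)$ be the total weight of the configurations with twisted set $S$, and put $Y_t=Y_t(\emptyset)$. Then $\pi_0$ is uniform, $Y_0=2^{|\E|}$ and $Y_{2N}=Z(y)$.

For $1\le t\le N$ we claim that
\begin{equation}\label{prior}
Y_t(S)\le Y_t,\qquad Y_t\ge Y_{t-1}/8 .
\end{equation}
In case (P1), sum over the outgoing spins of the vertices $t,t-1,\dots,1$ in turn. Each sum equals one, whatever the incoming spins are. So $Y_t(S)=2^{e_t}$ for every $S$, where $e_t$ counts the edges whose tail exceeds $t$. This gives (\ref{prior}). In case (P2), Fourier expansion gives
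\[
Y_t(S)=2^{|\E|}\sum_{C}(-1)^{|C\cap S|}\prod_{a\le t}\hat g_a(C_a),
\]
where $C$ ranges over the edge sets avoiding the vertices $a>t$. The coefficients are non-negative and $\hat g_t(\emptyset)\ge1/8$, which again gives (\ref{prior}).

Now let $t=N+j$ with $j\ge1$. The probability of $(y_1,\dots,y_j)$ is $Y_t/Y_N$. Each channel sums to one for every input, including inputs taken from a twisted configuration. Averaging over the data, we obtain
\[
\mathbb E\,\frac{Y_t(S)}{Y_t}\le\sum_{y_1,\dots,y_j}\frac{Y_t(S)}{Y_N}=\frac{Y_N(S)}{Y_N}\le1 .
\]
In the same way, $\mathbb E[Y_{t-1}/Y_t]$ is at most the number of values of $y_j$, hence at most $L$. By Markov's inequality, outside a set of data of probability $\beta$,
\begin{equation}\label{typical}
\sum_{t=N+1}^{2N}\frac{W_t(\X)+Y_{t-1}}{Y_t}\le\frac{N(|\mathcal S|+L)}{\beta}.
\end{equation}
For such data, (\ref{prior}), (\ref{typical}) and Lemma~\ref{exchange} verify the hypotheses of Lemma~\ref{mc} with $\Lambda=|\mathcal S|\,\poly(L)/\beta$. This proves the theorem.
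\end{proof}

\section{Limits of the Re-summation}\label{s4}

We use two standard hypotheses \cite{IPZ}. The randomized Exponential Time Hypothesis (ETH) says that 3-SAT with $n$ clauses has no randomized algorithm of time $2^{o(n)}$. The Strong Exponential Time Hypothesis (SETH) says that for every $c<2$ there is a $q$ such that $q$-SAT with $n$ variables cannot be solved in time $O(c^n)$.

\begin{theorem}\label{t3}
Consider planar models given with a BP gauge in which all loop weights are non-negative.
\begin{itemize}
\item[(a)] Under SETH, $Z$ cannot be computed exactly in time $c^k\poly(L)$ for any $c<2$. This holds even for strictly positive $f_a$ and the unbiased gauge.
\item[(b)] Under randomized ETH, a $1/2$-approximation of $Z$ cannot be computed in time $\exp(O(k^c))\poly(L)$ for any $c<1/2$. This holds even for $\delta=\Omega(k^{-2})$.
\end{itemize}
\end{theorem}

Related lower bounds for matchings in terms of the genus are due to Curticapean and Xia \cite{CX}.

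In both proofs we specify loop weights directly. The empty set has weight one, and unspecified weights are zero. A \emph{stub} of weight $\lambda$ is a vertex with triplet weight $\lambda$, two of whose edges lead to a common vertex of degree two and pair weight one. It allows a loop to end on its third edge, with weight $\lambda$.

\subsection{Exact Evaluation}

\begin{proof}[Proof of Theorem~\ref{t3}(a)]
We first build, from even vertices, the signed crossing familiar from matchgate theory \cite{CG}. Join four legs by a tree with two vertices of degree three and all pair weights one. Join each two cyclically adjacent legs by a chord containing a vertex of degree two and pair weight $-1$. Where a chord meets a leg, give weight one to the two pairs that contain the outward edge.

An occupied leg now uses exactly one of the central tree and its two chords, and an empty leg uses none. The gadget has weight $1$ if no leg or two opposite legs are occupied. It has weight $1-1=0$ for two adjacent legs, weight $1-4+2=-1$ for all four, and weight $0$ for an odd number. Replacing every crossing of a drawing by this gadget multiplies the weight of each subgraph by $-1$ for each of its crossings.

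Take a $q$-CNF formula in variables $x_1,\dots,x_n$, with $n\ge2$. Draw a tree with internal degree three and pair weights one, ending in $n+1$ stubs $s_0,\dots,s_n$ of weight one. Its subgraphs of non-zero weight are indexed by $x\in\{0,1\}^n$, where $x_i=1$ if $s_i$ is used.

Write the indicator of a clause as $\sum_I\gamma_I(-1)^{\sum_{i\in I}x_i}$, where $I$ ranges over sets of its variables. Here $\gamma_\emptyset>0$ and $|\gamma_I|\le\gamma_\emptyset$. For this clause, take two binary trees with leaves indexed by the non-empty sets $I$. Join their roots by an edge, and join the two leaves $I$ by a path $e_I$. At each tree vertex, give weight one to the pairs containing the edge that leads towards the other root. The subgraphs of non-zero weight are the empty one and, for each $I$, the cycle $C_I$ through $e_I$ and the root edge.

Draw all clause graphs in general position, away from the stubs. Reroute $e_I$ around individual stubs so that $C_I$ crosses the path from $s_0$ to $s_i$ an odd number of times exactly when $i\in I$. This needs polynomially many crossings. Give $e_I$ the weight $\pm\gamma_I/\gamma_\emptyset$, with the sign chosen to cancel the self-crossings of $C_I$.

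Insert the crossing gadgets. Cycles of different clauses cross an even number of times, so
\[
z=\#\{\text{satisfying assignments}\}\Big/\prod_{\rm clauses}\gamma_\emptyset,\qquad k=n+1 .
\]

It remains to remove the signs. Call the weights just constructed $\mu$; they lie in $[-1,1]$. Let $\mu^0$ give weight $1/8$ to every pair and to the triplet of every stub. For $0\le\theta\le1/16$, the corresponding entries of $\mu^\theta=(1-\theta)\mu^0+\theta\mu$ lie in $(0,1/4)$. Thus $f_a=\sum_X\mu_a^\theta(X)\prod_{e\in X}\sigma_e$ is strictly positive. The unbiased gauge solves its BP equations and gives non-negative loop weights, with $k=n+1$. The series is a polynomial in $\theta$ of degree at most $N$. So $N+1$ exact evaluations determine its value at $\theta=1$. An algorithm of time $c^k\poly(L)$ would solve $q$-SAT in time $c^n\poly(n)$ for every $q$.
\end{proof}

\subsection{Approximate Evaluation}

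\begin{proof}[Proof of Theorem~\ref{t3}(b)]
We use Dinur's PCP theorem \cite{Din}, followed by the degree reduction of \cite{PY}. In polynomial time they map a 3-SAT instance with $n_0$ clauses to one with $n\le n_0\,\poly(\log n_0)$ clauses, in which each variable occurs a bounded number of times. Satisfiable instances remain satisfiable. Otherwise at most $(1-\gamma)n$ clauses can be satisfied, for a constant $\gamma>0$.

For each clause, write the seven equations over $\mathbb F_2$ stating that a non-empty subset of its three literals has sum one. Four of them hold if the clause is true, and none if it is false. The largest number $\mathrm{opt}$ of simultaneously valid equations is thus $4n$, or at most $4(1-\gamma)n$. Fix an integer $\lambda\ge2$ with $\lambda^{4\gamma}\ge16$.

\emph{The network.} Here we specify the normalized weights $\mu_a(X)\prod_{e\in X}v_e^{-1/2}$, whose product over the vertices is the term of (\ref{series}). A \emph{copy vertex} has only a triplet weight, equal to one unless stated otherwise. The degree-three vertices of stubs count as copy vertices. A \emph{parity vertex} has pair weights $1/4$. On each of its three edges we insert a copy vertex of weight $2$, whose third edge ends in a stub of weight one. The combination gives weight one to each even pattern.

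Represent each variable by a tree of copy vertices. For each equation, add its variables using at most two parity vertices. Send the sum to a stub of weight $\lambda$ if the right-hand side is one, and $1/\lambda$ if it is zero. Let $n_1$ be the number of equations of the latter kind.

Draw the network with $O(n^2)$ crossings. Replace each by the usual planar circuit of three copy and three parity vertices, which exchanges two bits through their sum. We obtain a planar network with $k\le N=O(n^2)$. Its configurations correspond to the assignments. An assignment satisfying $j$ equations has weight $\lambda^{j-n_1}$.

\emph{Positivity.} Let $r\ge2\lambda$ be an integer, and give every pair at every copy vertex the weight $\lambda/r$. Set $b_e(+1)=1/(1+r^2)$. Then $u_e/\sqrt{v_e}$ takes the values $r$ and $-1/r$, and $v_e\ge r^{-2}$. Define $F_a$ by (\ref{expand}).

At a vertex of degree two its values are $1+r^2$, $0$ and $1+r^{-2}$. At a vertex of degree three, with pair weights $p$ and triplet weight $\tau$, they are
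\[
1+3pr^2+\tau r^3,\quad 1-2p+pr^2-\tau r,\quad 1-2p+\frac p{r^2}+\frac\tau r,\quad 1+\frac{3p}{r^2}-\frac\tau{r^3}.
\]
These are non-negative, since $p\le1/2$ and $0\le\tau\le pr$. Absorb each $b_e$ into the function $F_a$ at one end of $e$ to obtain $f_a\ge0$. Take $\eta=1$ at that end and $\eta=b_e$ at the other. This is a rational BP gauge with the specified loop weights.

\emph{The error.} Call a copy vertex \emph{faulty} if exactly two of its edges are occupied. Fix $j$ faulty vertices and one of three patterns at each. The remaining configurations solve an affine system over $\mathbb F_2$ whose homogeneous part describes the fault-free network. So there are at most $2^{3n}$ of them.

A fault lies in a variable tree, in a crossing, or in the gadget of one equation. Since fault-free crossings transmit their two bits independently, it affects at most a constant number $c_0$ of equations. Each of the configurations therefore has weight at most $\lambda^{\mathrm{opt}+c_0j-n_1}(\lambda/r)^j$. Taking $r=3\lambda^{c_0+1}k$ and summing over the faults gives
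\[
\lambda^{\mathrm{opt}}\le\lambda^{n_1}z\le2^{3n}(1+1/k)^k\lambda^{\mathrm{opt}}\le2^{3n+2}\lambda^{\mathrm{opt}}.
\]
The satisfiable and unsatisfiable cases differ by a factor of at least $2^{n-2}$, and $\delta=\Omega(k^{-2})$. Since $k=O(n^2)$, the algorithm in the statement would decide the original formula in time $2^{o(n_0)}$.
\end{proof}

\section{Future Challenges}\label{s5}

\begin{itemize}
\item The main open case is the worst-case planar spin glass with fields at $k$ sites. Lemma~\ref{exchange} holds for it, but the twisted configurations may outweigh the untwisted ones. We do not know whether approximation in time $2^{o(k)}\poly(L)$ is possible.

\item Theorem~\ref{t2} has $N$ in the base of the exponential, while Theorem~\ref{t1} has $k$. Removing this difference seems to need a way to sum over the positions of the seams.

\item It is open whether the dependence on $\delta$ in Theorem~\ref{t1} is necessary. It is also open whether Theorem~\ref{t3}(b) holds in the unbiased gauge.

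\item Both algorithms are randomized, whereas the Pfaffian series itself is deterministic. A deterministic approximation with the same exponent would be of interest.
\end{itemize}

\appendix

\section{Orderings of Planar Graphs}

\begin{proof}[Proof of Lemma~\ref{width}]
By the separator theorem \cite{LT}, deleting at most $\sqrt{8n}$ vertices splits a planar graph on $n$ vertices into two mutually non-adjacent parts of size at most $2n/3$. Order the parts recursively, one after the other, and put the separator last. For degree at most three, the width obeys $w(n)\le w(2n/3)+3\sqrt{8n}$. Hence $w(n)=O(\sqrt n)$.

(a) Treat the components one after another. Paths and cycles have width at most two. In any other component, suppress the vertices of degree two. At most $4r$ vertices remain, and we order them with width $O(\sqrt r)$. Insert each suppressed path, in its natural order, directly after its earlier end. This increases the width by at most two, the increase coming from a path whose ends coincide.

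(b) Order a rooted tree depth first, visiting smaller subtrees first. A proper ancestor of the current vertex has an unvisited child only if the current branch holds at most half of its descendants. There are at most $\log_2n$ such ancestors, so the width is $O(1+\log n)$.

If $H$ is not a tree, delete leaves repeatedly. The remaining graph has degrees two and three, with at most $2r$ vertices of degree three. Order it by (a), and insert each deleted tree directly after the vertex to which it was attached.
\end{proof}

\section{The Monte Carlo Estimate}

\begin{proof}[Proof of Lemma~\ref{mc}]
We may take $\Lambda$ to be an integer. Fix a level and drop its index. On the states of positive weight, use the Metropolis chain which moves from $\xi$ to a given neighbor $\xi'$ with probability $\min\{1,W(\xi')/W(\xi)\}/(2\Lambda)$. Its Dirichlet form, normalized by $Y$, is
\[
\mathcal D(h)=\frac1{2\Lambda Y}\sum_{\{\xi,\xi'\}}\min\{W(\xi),W(\xi')\}\,\big(h(\xi)-h(\xi')\big)^2,
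\]
where the sum is over the edges of $\X$. The walk in (M3) uses an edge at most $2\Lambda\min\{W(\xi),W(\xi')\}/Y$ times in expectation. The Cauchy--Schwarz inequality along the walk gives
\[
\mathrm{Var}_\pi h\le2\Lambda^3\,\mathcal D(h).
\]

Let $Q$ be the chain observed only at its visits to $\Omega$. We use two standard facts about it \cite{AF}. First, $Q$ is reversible for $\pi$, and its Dirichlet form at $h$ is $\mathcal D$ of the harmonic extension of $h$. Its spectral gap is therefore at least $1/(2\Lambda^3)$. Second, by Kac's formula, a step of $Q$ started from $\pi$ takes on average at most $W(\X)/Y\le\Lambda$ Metropolis steps.

Put $\theta=\eps/(8T)$ and $\ell=\lceil2\Lambda^3(\Lambda+\ln(1/\theta))\rceil$. The chain $Q$ is lazy. After $\ell$ steps from any state in the support of $\pi$, its law therefore lies pointwise between $(1-\theta)\pi$ and $(1+\theta)\pi$. Call the outcome of $\ell$ steps a \emph{draw}. For each $t=1,\dots,T$, make $s=\lceil16T\Lambda/\theta^2\rceil$ consecutive draws, as follows.

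\begin{itemize}
\item If the weights decrease, draw at level $t-1$ and accept each draw with probability $W_t/W_{t-1}$. Put $q_t=Y_t/Y_{t-1}$. The first accepted draw starts the next stage, and we stop with failure if there is none. Summing a geometric series shows that the law of this starting point is at most $\frac{1+\theta}{1-\theta}\pi_t\le2\pi_t$.

\item If the weights increase, draw at level $t$ and accept with probability $W_{t-1}/W_t$. Put $q_t=Y_{t-1}/Y_t$. Start from the last draw of the previous stage, whose law is at most $2\pi_{t-1}\le2\Lambda\pi_t$.
\end{itemize}
In both cases the first stage starts from the given sample.

Conditionally on the past, each draw is accepted with probability in $[(1-\theta)q_t,(1+\theta)q_t]$, and $q_t\ge1/\Lambda$. Apply Chebyshev's inequality to the martingale of centered acceptance indicators. The accepted fraction is within a factor $1\pm2\theta$ of $q_t$, except with probability at most $2/(s\theta^2q_t)\le1/(8T)$. With probability at least $7/8$, the product of these fractions, or its reciprocal in the increasing case, is therefore within a factor $1\pm\eps$ of $Y_T/Y_0$.

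Each stage starts from a law bounded by $2\Lambda$ times its stationary law, and $Q$ preserves this bound. The expected total number of Metropolis steps is thus at most $2\Lambda^2Ts\ell$. Stopping after eight times this number adds at most $1/8$ to the probability of failure.
\end{proof}

\end{document}
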